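# A SHORT PROOF OF THE EXACT MOMENT ESTIMATES FOR RANDOM BILINEAR FORMS

Claude

*Autonomous unpublished manuscript*

**Running head:** Moments of bilinear forms via Hanner's lemma

**Abstract.** Ibragimov, Sharakhmetov and Cecen determined the supremum (for $t>2$) and the infimum (for $t\ge3$) of the $t$th absolute moment of ordinary and decoupled bilinear forms in independent symmetric random variables with prescribed positive second and $t$th moments. We give a short, self-contained proof of their theorem. For $t\ge3$ all the required one-variable inequalities follow from Hanner's convexity lemma with exponent $t-2$. For $2<t<3$ the concavity of $y^{t-2}$ takes its place. One induction and one limit then cover every polynomial of degree at most one in each variable.

**Key words:** random bilinear forms, Rosenthal's inequality, Hanner's inequality, extremal distributions.

**AMS Subject Classification:** Primary 60E15; secondary 60G50.

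**1. Introduction.** The extremal problems considered here originate in the following estimate of Rosenthal (1970) for sums of independent random variables (r.v.'s).

**Theorem 1.** For each $t>2$ there is a constant $B(t)$ such that all independent centered r.v.'s $\xi_1,\dots,\xi_n$ with finite $t$th moments satisfy

$$E\Big|\sum_i\xi_i\Big|^t\le B(t)\max\Big(\sum_iE|\xi_i|^t,\ \Big(\sum_iE\xi_i^2\Big)^{t/2}\Big).\tag{1}$$

For symmetric summands, the best constant in (1) is due to Utev (1985) for $t\ge4$, and to Figiel et al. (1997) and Ibragimov and Sharakhmetov (1997) for $2<t<4$. For summands that are only centered, see Pinelis (2015) and Chen et al. (2027). Ibragimov, Sharakhmetov and Cecen (1999), cited below as ISC, solved the extremal problem for bilinear forms in symmetric r.v.'s whose second and $t$th moments are individually constrained. Sharp bounds for sums of multilinear forms were later obtained by de la Peña, Ibragimov and Sharakhmetov (2003).

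The proof in ISC imports four inequalities for $E|z+X|^t$ and two further lemmas from Utev (1985) and Ibragimov and Sharakhmetov (1997). It then runs separate inductions for the ordinary and decoupled forms, with auxiliary functionals and a passage to the limit at each step. For $t>4$, Chasapis, Eskenazis and Tkocz (2022, Lemmas 14–16) give a direct treatment of the underlying one-variable analysis, using determinants and a count of the zeros of three successive derivatives.

This paper proves the whole theorem of ISC from scratch. The main observation is that, by Taylor's formula,
$$\frac{E|z+Ux|^t-|z|^t}{x^2},\qquad U\text{ a random sign},$$
viewed as a function of $|x|^{t-2}$, is an average of the functions in Hanner's (1956) convexity lemma with exponent $t-2$. The three-point extremal law is therefore given by a tangent line, and no zeros have to be counted. The thresholds $t=3$ and $t=4$ are Hanner's exponents $1$ and $2$. The same lemma gives the other pair of inequalities for $t\ge3$. We also work with a class of polynomials closed under differentiation and substitution of constants, which removes the auxiliary functionals. Sharpness then follows from the triangle inequality.

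The contribution is the proof, and no novelty is claimed for the inequalities. Lemma 1 is Hanner's. Lemma 3 consists of the four inequalities of Utev and of Ibragimov and Sharakhmetov. The convexity in Lemma 2(i) is also known; see Figiel et al. (1997) and, for $t>4$, Lemma 14 of Chasapis et al. (2022). The function $\kappa$ used below occurs in the proof of their Lemma 16. Taylor's formula is a standard tool in this subject, and replacing one variable at a time and using rare large values are ideas found in Utev's work and in ISC. None of the cited results is assumed in the proofs.

**2. Main results.** Let $t>2$, $a_i>0$ and $b_i\ge a_i^t$. Denote by $M_1(n,a,b)$ the class of vectors $X=(X_1,\dots,X_n)$ of independent symmetric r.v.'s with
$$EX_i^2=a_i^2,\qquad E|X_i|^t=b_i,\qquad i=1,\dots,n.$$
Denote by $M_2(n,a,b)$ the class in which both equalities are relaxed to "$\le$". A second vector $Y$, always independent of $X$, has parameters $c_i>0$ and $d_i\ge c_i^t$.

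The letters $U,U_i,V_i$ denote independent symmetric random signs. For $a>0$ and $b\ge a^t$, let $U(a,b,t)$ be the symmetric r.v. whose modulus equals $(b/a^2)^{1/(t-2)}$ with probability $(a^t/b)^{2/(t-2)}$ and is zero otherwise. Its second moment is $a^2$ and its $t$th absolute moment is $b$. Let $U_i(a_i,b_i,t)$ and $V_i(c_i,d_i,t)$ be independent r.v.'s of this type. Put

$$Q(X)=\sum_{i<j}X_iX_j,\qquad D(X,Y)=\sum_{i\ne j}X_iY_j,$$

$$T_Q=E\Big|\sum_{i<j}U_i(a_i,b_i,t)U_j(a_j,b_j,t)\Big|^t,\qquad T_D=E\Big|\sum_{i\ne j}U_i(a_i,b_i,t)V_j(c_j,d_j,t)\Big|^t,$$

$$R_Q=\sum_{i<j}(b_i-a_i^t)(b_j-a_j^t)+\sum_i(b_i-a_i^t)E\Big|\sum_{j\ne i}a_jU_j\Big|^t+E\Big|\sum_{i<j}a_ia_jU_iU_j\Big|^t,$$

$$\begin{aligned}R_D={}&\sum_{i\ne j}(b_i-a_i^t)(d_j-c_j^t)+\sum_j(d_j-c_j^t)E\Big|\sum_{i\ne j}a_iU_i\Big|^t\\&+\sum_i(b_i-a_i^t)E\Big|\sum_{j\ne i}c_jV_j\Big|^t+E\Big|\sum_{i\ne j}a_ic_jU_iV_j\Big|^t.\end{aligned}$$

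The next result is Theorem 4 of ISC, with the same equation numbers.

**Theorem 2.** Let $k,l\in\{1,2\}$. Take the suprema below over $X\in M_k(n,a,b)$, $Y\in M_l(n,c,d)$, and the infima over $X\in M_1(n,a,b)$, $Y\in M_1(n,c,d)$. If $2<t<4$, then
$$\sup E|Q(X)|^t=R_Q,\qquad \sup E|D(X,Y)|^t=R_D.\tag{2, 3}$$
If $3\le t<4$, then
$$\inf E|Q(X)|^t=T_Q,\qquad \inf E|D(X,Y)|^t=T_D.\tag{4, 5}$$
If $t\ge4$, then
$$\sup E|Q(X)|^t=T_Q,\qquad \sup E|D(X,Y)|^t=T_D,\tag{6, 7}$$
$$\inf E|Q(X)|^t=R_Q,\qquad \inf E|D(X,Y)|^t=R_D.\tag{8, 9}$$

It is easier to prove a more general statement. Call a real polynomial $P(x_1,\dots,x_N)$ *multiaffine* if it has degree at most one in each variable. For $S\subset\{1,\dots,N\}$, let $\partial_SP$ be its derivative taken once in each $x_i$, $i\in S$. Write $\beta_i=b_i-a_i^t$ and $aU=(a_1U_1,\dots,a_NU_N)$, and set

$$R(P)=\sum_S\Big(\prod_{i\in S}\beta_i\Big)E|\partial_SP(aU)|^t,\qquad T(P)=E\big|P\big(U_1(a_1,b_1,t),\dots,U_N(a_N,b_N,t)\big)\big|^t.$$

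**Theorem 3.** Let $P$ be multiaffine and $k\in\{1,2\}$. Then
$$\sup_{M_k(N,a,b)}E|P(X)|^t=\begin{cases}R(P),&2<t\le4,\\T(P),&t\ge4,\end{cases}\qquad\inf_{M_1(N,a,b)}E|P(X)|^t=\begin{cases}T(P),&3\le t\le4,\\R(P),&t\ge4.\end{cases}$$

<u>Remark.</u> In (8) we have restored an exponent $t$ that is missing from the middle term in ISC. That paper also allows $a_i=0$ (and $c_i=0$), which forces $X_i=0$. If $b_i=0$ as well, put $U_i(0,0,t)=0$. Then (2)–(9) follow from Theorem 3 after deleting that variable. The case $a_i=0<b_i$ has to be excluded. There $M_1$ is empty, and (2) fails for $k=2$: with $n=2$, $a_1=0$ and $b_1=a_2=b_2=1$ it reads $0=1$. Over $M_2$, relations (6) and (7) do survive with $U_i(0,b_i,t)=0$, since neither side then depends on $b_i$.

**3. Preliminaries.** Put $q=t-2>0$. In Lemmas 1 and 2, fix $z\ge0$ and let
$$H(u)=E|z+Uu^{1/q}|^q,\qquad u\ge0.$$

**Lemma 1** (Hanner). If $q\ge2$, then $H$ is concave and $H(u)-u$ is nondecreasing. If $1\le q\le2$, then $H$ is convex and $H(u)-u$ is nonincreasing.

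<u>Proof.</u> For $q=1$ we have $H(u)=\max(z,u)$. For $q>1$ and $u>0$ we have $H'(u)=\kappa(zu^{-1/q})$, where
$$2\kappa(y)=(1+y)^{q-1}+\operatorname{sgn}(1-y)|1-y|^{q-1},\qquad y\ge0.$$
The function $\kappa$ is continuous, $\kappa(0)=1$, and for $y\ne1$
$$2\kappa'(y)=(q-1)\big[(1+y)^{q-2}-|1-y|^{q-2}\big].$$
Since $1+y\ge|1-y|$, this is nonnegative for $q\ge2$ and nonpositive for $q\le2$. So $H'$ is nonincreasing and at least $1$ in the first case, and nondecreasing and at most $1$ in the second. ∎

**Lemma 2.** There are functions $h$ and $\Psi$ on $[0,\infty)$ such that, for all real $x$,
$$E|z+Ux|^t=|x|^t+h(x^2)=z^t+x^2\,\Psi(|x|^q),\tag{10}$$
and

(i) $h$ is nondecreasing, concave for $2<t\le4$, and convex for $t\ge4$;

(ii) $\Psi$ is nonnegative, convex for $3\le t\le4$, and concave for $t\ge4$.

<u>Proof.</u> The function $|y|^t$ has the continuous second derivative $t(t-1)|y|^q$. Taylor's formula at $z$ therefore gives the second representation in (10), with
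$$\Psi(u)=t(t-1)\int_0^1(1-r)H(r^qu)\,dr.$$
Thus (ii) follows from Lemma 1.

Define $h$ by (10). For $x>0$, differentiation gives
$$h'(x^2)=\frac{t(t-1)}{4x}\Big(\int_{z-x}^{z+x}|y|^q\,dy-\int_{-x}^{x}|y|^q\,dy\Big)=\frac{t(t-1)}2\,m(x),$$
where
$$m(x)=\frac1x\int_0^x\Delta(y)\,dy,\qquad\Delta(y)=H(y^q)-y^q=\frac{(z+y)^q+|z-y|^q}2-y^q.$$
The integral over $[z-x,z+x]$ is nondecreasing in $z\ge0$. Hence $m\ge0$, and $h$ is nondecreasing.

If $q\ge1$, then $\Delta$ is monotone by Lemma 1. Its running mean $m$ is monotone in the same direction, which proves (i) for $t\ge3$.

If $q<1$, the concavity of $y^q$ shows that $\Delta$ is nonincreasing on $[0,z]$ and nonpositive on $[z,\infty)$. As $m\ge0$, we have $\Delta(x)\le m(x)$ on both intervals. Hence $m'(x)=(\Delta(x)-m(x))/x\le0$, and $h$ is concave. ∎

**Lemma 3.** Let $a>0$, $b\ge a^t$ and $z,w\in\mathbf R$. If $X$ is symmetric, $EX^2\le a^2$ and $E|X|^t\le b$, then
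$$E|z+wX|^t\le E|z+waU|^t+(b-a^t)|w|^t,\qquad2<t\le4,\tag{11}$$
$$E|z+wX|^t\le E|z+wU(a,b,t)|^t,\qquad t\ge4.\tag{12}$$
If $EX^2=a^2$ and $E|X|^t=b$, then the reverse of (11) holds for $t\ge4$, and the reverse of (12) holds for $3\le t\le4$.

<u>Proof.</u> The case $w=0$ is trivial. By homogeneity and symmetry we may take $w=1$ and $z\ge0$. Since $X$ is symmetric, (10) gives
$$E|z+X|^t=E|X|^t+Eh(X^2)=z^t+E\big[X^2\Psi(|X|^q)\big].$$
The right side of (11) equals $b+h(a^2)$. So (11) and its reverse follow from Lemma 2(i) and Jensen's inequality.

For $t\ge4$, let $\alpha+\gamma u$ be a supporting line of the concave function $\Psi$ at $u_0=b/a^2>0$. This line lies above $\Psi\ge0$ on $[0,\infty)$, so $\alpha,\gamma\ge0$. Therefore
$$E|z+X|^t\le z^t+\alpha EX^2+\gamma E|X|^t\le z^t+\alpha a^2+\gamma b.$$
Both steps are equalities for $X=U(a,b,t)$, because then $|X|^q\in\{0,u_0\}$ and the moments are $a^2$ and $b$. This proves (12). For $3\le t\le4$ the supporting line lies below $\Psi$, so the first step is reversed. The second step is an equality by hypothesis. ∎

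**4. Proofs of the theorems.**

**Proof of Theorem 3.** A multiaffine polynomial has the form $z+wx_i$ in each variable, with $z$ and $w$ depending only on the other variables. Thus Lemma 3 applies conditionally to any one coordinate.

*The value $T(P)$.* Replace the $X_i$ by the $U_i(a_i,b_i,t)$ one at a time. By (12), $E|P(X)|^t\le T(P)$ on $M_2$ for $t\ge4$. By its reverse, $E|P(X)|^t\ge T(P)$ on $M_1$ for $3\le t\le4$. The value $T(P)$ is attained in $M_1\subset M_2$.

*The bounds by $R(P)$.* We use induction on $N$, the case $N=0$ being trivial. Let $P_\pm=P(x_1,\dots,x_{N-1},\pm a_N)$ and $X'=(X_1,\dots,X_{N-1})$. For $2<t\le4$ and $X\in M_2$, inequality (11) gives
$$E|P(X)|^t\le\tfrac12E|P_+(X')|^t+\tfrac12E|P_-(X')|^t+\beta_NE|\partial_NP(X')|^t.$$
The three polynomials on the right are multiaffine in $N-1$ variables. By the induction hypothesis, the right side is at most
$$\tfrac12R(P_+)+\tfrac12R(P_-)+\beta_NR(\partial_NP)=R(P).$$
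Here the first two terms account for the sets $S$ with $N\notin S$, and the third for those with $N\in S$. For $t\ge4$ and $X\in M_1$, both inequalities are reversed.

*Sharpness of $R(P)$.* For $0<\delta<1$, let $W_i=U_i(a_i,\,a_i^t+\beta_i/\delta,\,t)$, independent of the signs $U_j$. Independently for each $i$, let $X_i^\delta$ equal $W_i$ with probability $\delta$ and $a_iU_i$ otherwise. Then $X^\delta\in M_1$. Conditioning on the set $S$ of indices at which $W_i$ is chosen, we get
$$E|P(X^\delta)|^t=\sum_S(1-\delta)^{N-|S|}\,\big\|\delta^{|S|/t}P(Z^S)\big\|_t^t,$$
where $Z_i^S=W_i$ for $i\in S$ and $Z_i^S=a_iU_i$ for $i\notin S$.

As $\delta\to0$, we have $\|\delta^{1/t}W_i\|_t^t=\delta a_i^t+\beta_i\to\beta_i$. By independence, a monomial of $P$ that omits some variable of $S$ contributes a term of norm $O(\delta^{1/t})$ to $\delta^{|S|/t}P(Z^S)$. The remaining monomials contribute $\partial_SP(aU)\prod_{i\in S}(\delta^{1/t}W_i)$. By the triangle inequality and independence, the term indexed by $S$ tends to $\big(\prod_{i\in S}\beta_i\big)E|\partial_SP(aU)|^t$. Hence $E|P(X^\delta)|^t\to R(P)$. ∎

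**Proof of Theorem 2.** Apply Theorem 3 to $Q$ with $N=n$, and to $D$ with $N=2n$. For any $k,l$, the admissible pairs $(X,Y)$ form a class lying between the classes $M_1$ and $M_2$ in $2n$ variables, and these two have the same supremum. Clearly $T(Q)=T_Q$ and $T(D)=T_D$.

Apart from $Q$ and $D$ themselves, their only derivatives $\partial_S$ that can be nonzero are
$$\partial_{x_i}Q=\sum_{j\ne i}x_j,\qquad\partial_{x_i}D=\sum_{j\ne i}y_j,\qquad\partial_{y_j}D=\sum_{i\ne j}x_i,$$
$$\partial_{x_i}\partial_{x_j}Q=\partial_{x_i}\partial_{y_j}D=1\qquad(i\ne j).$$
Hence $R(Q)=R_Q$ and $R(D)=R_D$, which gives (2)–(9). ∎
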